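# A SHORT PROOF OF THE BUNKE–MILHAUD THEOREM ON POSTERIOR CONCENTRATION UNDER POSSIBLY INCORRECT MODELS

Claude

*Autonomous unpublished manuscript*

> We give a short, self-contained proof of the theorem of Bunke and Milhaud (1998) that, for i.i.d. observations and a possibly incorrect parametric model, all posterior moments of the distance to the set of pseudotrue parameters tend to zero a.s. Only a part of their assumptions is needed: a closed parameter set in $R^d$, uniformly bounded densities that are continuous in the parameter, locally dominated log-likelihood ratios, polynomial decay of the affinity to the true density, and a prior with full support and at most polynomial growth. Their chaining argument is replaced by counting the observations in one fixed set.
>
> Further, we show that the same method works for unbounded densities if all their other assumptions are kept.

*AMS subject classifications.* 62F12, 62F15.

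*Key words and phrases.* Consistency, incorrect parametric models, posterior moments, improper priors, tests.

## 1. Introduction.

When the observations do not come from the assumed model, the posterior distribution is expected to settle on the set $\Theta_G$ of pseudotrue parameters, which minimize the Kullback–Leibler divergence from the true distribution $G$. Berk (1966, 1970) gave conditions for this in the sense of weak concentration. The main theorem of Bunke and Milhaud [(1998), Theorem 2.1; we cite the paper as B–M] goes further. Under assumptions A1–A5 below, every posterior moment of the distance to $\Theta_G$ tends to zero a.s. The parameter set may be unbounded, the prior may be improper and $\Theta_G$ may be infinite.

The difficulty lies in the large parameter values. Following Ibragimov and Has'minskii (1981), B–M bound the supremum of the likelihood there. In five lemmas they bound the moments of a rescaled likelihood process, estimate its increments by Burkholder's inequality, apply a chaining theorem on each cube of an infinite paving and sum the resulting maximal inequalities.

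We know of no other proof of this theorem. The closest general results concern posterior probabilities under proper priors. Berk (1966) and Miller (2021) assume a bound on the likelihood that is uniform outside a compact set, or a condition that directly yields one. Obtaining such a bound is the hard step in B–M. Kleijn and van der Vaart (2006), and with simpler arguments Ramamoorthi, Sriram and Martin (2015), cover the model by convex sets of densities, subject to entropy or summability conditions. They also require an integrability property that A1–A5 do not imply (see Example 1). The recent results of Mildner (2026) take a sieve and deviation bounds on it as hypotheses.

This paper has three aims.

1. Prove the theorem of B–M as stated, using neither a supremum of the likelihood nor a covering outside a compact set.
2. Show that, for the bounded densities of that theorem, continuity can replace the differentiability and score moment assumption A3.
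3. Treat by the same method the case where A1–A5 hold except for boundedness, since the proof in B–M also covers it.

Section 2 and Appendix A.1 settle the first two. The key observation is that there is one set $A$ with $G(A)>1/2$ whose probability under the model decays like a power of $\|\theta\|$. Under $G$, at least half of the observations eventually lie in $A$. Under the parameter $\theta$, this event has probability at most $(C\|\theta\|^{-\beta})^n$. This one bound absorbs the moment, the growth of the prior and the exponential factor caused by the incorrect model. The only probabilistic limit theorem used is the strong law of large numbers, and no result of B–M is used. Section 3 treats the third aim and is not needed for the main theorem.

Several ingredients are classical. Combining a test with Fubini's theorem is the method of Schwartz (1965), and counting observations in a set is a standard test in that theory; see Choi and Ramamoorthi (2008) for a review. Bariletto, Flores and Walker (2025) use Schwartz's theorem to avoid uniform likelihood bounds in correct parametric models with proper priors. Splitting a likelihood into two square roots and bounding one of them appears in Walker and Hjort (2001). On compact sets we use the usual uniform strong law [Wald (1949), Jennrich (1969)], whose proof we include. Our contribution is the choice of the test and the use of its decay in $\theta$.

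We now fix the notation. Let $X,X_1,X_2,\dots$ be i.i.d. in $R^k$ with distribution $G$, and let $E$ denote the corresponding expectation. The model consists of distributions $P_\theta$, $\theta\in\Theta\subset R^d$. Let $g$ and $p_\theta$ be densities of $G$ and $P_\theta$ w.r.t. a $\sigma$-finite measure $\mu$, and write $G^n$ and $P_\theta^n$ for the product measures. Put

$$
l(x,\theta)=\log\frac{p_\theta(x)}{g(x)},\qquad K(\theta)=-E\,l(X,\theta),\qquad Z_n(\theta)=\prod_{i=1}^n\frac{p_\theta(X_i)}{g(X_i)}. \tag{1.1}
$$

The set of minimizers of $K$ is $\Theta_G$, and $d_G(\theta)$ is the distance from $\theta$ to $\Theta_G$ in a fixed norm $\|\cdot\|$. The prior $\xi$ is a Borel measure on $\Theta$, not necessarily finite. Whenever $0<\int Z_n\,d\xi<\infty$, the posterior exists and is given by

$$
d\Pi_n=Z_n\,d\xi\Big/\int Z_n\,d\xi. \tag{1.2}
$$

We write $E_n$ for integration over $\theta$ w.r.t. $\Pi_n$. A pseudo-Bayes estimator $\hat\theta_n$ for a loss $L$ is a minimizer of $t\mapsto E_nL(t,\theta)$ over $\Theta$.

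EXAMPLE 1. Let $P_\theta=N(\theta,1)$, $\theta\in R$, let $\xi$ be Lebesgue measure and let $G$ be Student's distribution with three degrees of freedom. Then A1–A5 hold and $\Theta_G=\{0\}$. The expectation $E[p_\theta(X)/p_0(X)]$, which the covering theorems cited above assume to be finite, is infinite for every $\theta\ne0$. For our set $A$ one may take any bounded interval with $G(A)>1/2$.

## 2. Consistency.

We list the assumptions of B–M with their original labels. Here $S[\theta,r]$ is the ball in $\Theta$ with center $\theta$ and radius $r$, and $c$, $c_i$, $b_i$ are positive constants.

**A1:** $\Theta$ is closed and convex and has interior points. We have $M:=\sup_{\theta,x}p_\theta(x)<\infty$, and the set $\{x: p_\theta(x)>0\}$ does not depend on $\theta$.

**A2:** Each $\theta\in\Theta$ admits an $\eta>0$ such that $E\sup_{t\in S[\theta,\eta]}|l(X,t)|<\infty$.

**A3:** For every $x$ the map $\theta\mapsto p_\theta(x)$ is continuously differentiable, and

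$$
\int\|p'_\theta/p_\theta\|^{4(d+1)}p_\theta\,d\mu<c(1+\|\theta\|^{b_0}),\qquad\theta\in\Theta.
$$

**A4:** The affinity $\varrho(\theta)=\int(p_\theta g)^{1/2}d\mu$ satisfies $\varrho(\theta)<c\|\theta\|^{-b_1}$ on $\Theta$.

**A5:** For $\theta\in\Theta$ and $r>0$,

$$
0<\xi(S[\theta,r])\le cr^{b_2}\big(1+(\|\theta\|+r)^{b_3}\big).
$$

**A6:** The loss $L$ is measurable and, for $t,\theta\in\Theta$,

$$
\min\{c_1\|t-\theta\|^{b_4},c_2\}\le L(t,\theta)\le c_3\|t-\theta\|^{b_5}.
$$

REMARK 1. In all our results $p_\theta(x)$ is continuous in $\theta$. It is therefore jointly measurable, and suprema over parameters may be taken over countable dense sets.

THEOREM 2.1. *Assume* A1–A5. *Then $\Theta_G$ is nonempty and compact, a.s. the posterior exists for all large $n$, and for every $p>0$,*

$$
\lim_{n\to\infty}E_n\,d_G^p(\theta)=0\quad a.s. \tag{2.1}
$$

*The same holds if* A1 *is reduced to "$\Theta$ is closed and $M<\infty$" and* A3 *to "$p_\theta(x)$ is continuous in $\theta$ for every $x$."*

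PROOF. We use two facts, which are proved in Appendix A.1 under the reduced assumptions. First, $K$ is finite and continuous, and for every compact $T\subset\Theta$,

$$
\sup_{\theta\in T}\big|n^{-1}\log Z_n(\theta)+K(\theta)\big|\to0\quad\text{a.s. (Lemma A.1).} \tag{2.2}
$$

Second, given a real $a$ and $p>0$, every sufficiently large $R$ satisfies

$$
e^{an}\int_{\|\theta\|>R}\|\theta\|^pZ_n\,d\xi\to0\quad\text{a.s. (Lemma A.3).} \tag{2.3}
$$

Jensen's inequality gives $K\ge-2\log\varrho$. By A4 the sublevel sets of $K$ are bounded, and they are closed because $\Theta$ is closed. Hence $K$ attains its minimum $K_0$ and $\Theta_G$ is compact.

Fix $p,\varepsilon>0$. Take $R>\max_{\Theta_G}\|\theta\|$ such that (2.3) holds with $a=K_0+1$, and put

$$
T=\{\theta\in\Theta:\|\theta\|\le R\},\qquad T_\varepsilon=\{\theta\in T:d_G(\theta)\ge\varepsilon\}.
$$

By compactness there is an $\alpha\in(0,1/3)$ with $K\ge K_0+4\alpha$ on $T_\varepsilon$. The set $U=\{\theta\in T:K(\theta)<K_0+\alpha\}$ is a neighborhood of $\Theta_G$ in $\Theta$, so A5 gives $0<\xi(U)\le\xi(T)<\infty$.

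Since $d_G(\theta)\le\|\theta\|+R$, it follows from (2.2) and (2.3) that a.s., for all large $n$, the integral $\int Z_n\,d\xi$ is finite and

$$
\begin{aligned}
\int Z_n\,d\xi&\ge\xi(U)\,e^{-n(K_0+2\alpha)},\\
\int_{T_\varepsilon}d_G^p\,Z_n\,d\xi&\le(2R)^p\,\xi(T)\,e^{-n(K_0+3\alpha)},\\
\int_{\Theta\setminus T}d_G^p\,Z_n\,d\xi&\le2^p\,e^{-n(K_0+1)}.
\end{aligned}
$$

On $T\setminus T_\varepsilon$ we have $d_G<\varepsilon$. Therefore, a.s. for all large $n$,

$$
E_n\,d_G^p(\theta)\le\varepsilon^p+\frac{(2R)^p\xi(T)+2^p}{\xi(U)}\,e^{-n\alpha}. \tag{2.4}
$$

Let $n\to\infty$, and then let $\varepsilon\to0$ along a sequence. □

REMARK 2. For large $\theta$ we control an integral of the likelihood and not its supremum. The argument therefore says nothing about maximum likelihood estimators, which B–M discuss in a remark. Their example of inconsistency and their results on asymptotic normality are not treated here either.

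As in B–M, the consistency of pseudo-Bayes estimators follows.

THEOREM 2.2. *Assume* A1–A6 *and $\Theta_G=\{\theta_G\}$. Then every sequence of pseudo-Bayes estimators satisfies $\hat\theta_n\to\theta_G$ a.s.*

PROOF. If $\|\hat\theta_n-\theta_G\|>2\varepsilon$, then A6 gives

$$
\min\{c_1\varepsilon^{b_4},c_2\}\,\Pi_n(S[\theta_G,\varepsilon])\le E_nL(\hat\theta_n,\theta)\le E_nL(\theta_G,\theta)\le c_3E_n\,d_G^{b_5}(\theta).
$$

By (2.1) and Markov's inequality, a.s. the first term has a positive limit and the last term tends to zero. So for each $\varepsilon>0$ this case a.s. occurs for only finitely many $n$. □

## 3. Consistency under unbounded densities.

The bound $M<\infty$ is a hypothesis of the theorem of B–M, but their proof does not use it, and it fails in the location-scale models that they discuss. In our proof it serves only to produce the set $A$. A set of $m$-tuples of observations does equally well.

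**B:** There are an integer $m\ge1$, a Borel set $A\subset(R^k)^m$ and constants $C_0,\gamma>0$ such that

$$
G^m(A)>\tfrac12,\qquad P_\theta^m(A)\le C_0\|\theta\|^{-\gamma}\quad\text{for }\theta\in\Theta,\ \|\theta\|\ge1.
$$

Grouping the observations is an old remedy for unbounded likelihoods; see Kiefer and Wolfowitz (1956). The following theorem is proved in Appendix A.2.

THEOREM 3.1. *The conclusions of Theorem* 2.1 *hold in each of the following cases.*

(i) *$\Theta$ is closed, $p_\theta(x)$ is continuous in $\theta$ for every $x$, and* A2, A5 *and* B *hold.*

(ii) A1–A5 *hold, except that $M$ may be infinite.*

EXAMPLE 2. Let $p_\theta(x)=\sigma^{-1}f((x-\nu)/\sigma)$, where $f$ is the standard normal or Cauchy density. Let $\theta=(\nu,s)\in R^2$, with either of the scale parameters used in B–M: $s=\log\sigma$, or $s=\sigma-1$ for $\sigma\ge1$ and $s=1-1/\sigma$ for $\sigma\le1$.

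Suppose that $G$ has a Lebesgue density with $E|\log g(X)|<\infty$. Suppose also that $EX^2<\infty$ in the normal case and $E\log(1+X^2)<\infty$ in the Cauchy case. Then A2 holds, and B holds with $m=2$ (Appendix A.3). Hence (2.1) is valid for every prior satisfying A5.

## APPENDIX

### A.1. Proof of Theorem 2.1.

LEMMA A.1. *If $p_\theta(x)$ is continuous in $\theta$ and* A2 *holds, then $K$ is finite and continuous, and* (2.2) *holds for every compact $T\subset\Theta$.*

PROOF. Finitely many of the balls in A2 cover $T$, so $H(x)=\sup_{\theta\in T}|l(x,\theta)|$ is $G$-integrable. For $G$-almost all $x$, the function $l(x,\cdot)$ is thus finite and uniformly continuous on $T$. Put

$$
w_\eta(x)=\sup\{|l(x,\theta)-l(x,t)|:\theta,t\in T,\ \|\theta-t\|\le\eta\}\le2H(x).
$$

By dominated convergence, $Ew_\eta(X)\to0$ as $\eta\to0$. In particular, $K$ is finite and continuous on every compact $T$, hence on $\Theta$.

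If $D$ is a finite $\eta$-net of $T$, the supremum in (2.2) is at most

$$
\max_{t\in D}\big|n^{-1}\log Z_n(t)+K(t)\big|+\frac1n\sum_{i=1}^nw_\eta(X_i)+Ew_\eta(X).
$$

By the strong law this tends a.s. to $2Ew_\eta(X)$. Let $\eta\to0$ along a sequence. □

The next two lemmas replace the chaining argument.

LEMMA A.2. *If $M<\infty$ and* A4 *holds, there are Borel sets $F_n\subset(R^k)^n$ and constants $C,\beta>0$ such that a.s. $(X_1,\dots,X_n)\in F_n$ for all large $n$, and*

$$
P_\theta^n(F_n)\le(C\|\theta\|^{-\beta})^n,\qquad n\ge1,\ \|\theta\|\ge1. \tag{A.1}
$$

PROOF. Since $g(X)>0$ a.s., there is a $\delta>0$ for which $A=\{x:g(x)\ge\delta\}$ has $G(A)>1/2$. On $A$ we have $p_\theta\le Mg/\delta$, and so

$$
P_\theta(A)=\int_Ap_\theta^{1/2}p_\theta^{1/2}\,d\mu\le(M/\delta)^{1/2}\varrho(\theta)\le c(M/\delta)^{1/2}\|\theta\|^{-b_1}. \tag{A.2}
$$

Let $F_n$ consist of the samples with at least $n/2$ members in $A$. The strong law gives the first assertion. A union bound over the at most $2^n$ possible sets of indices of these members gives

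$$
P_\theta^n(F_n)\le2^nP_\theta(A)^{n/2}. \tag{A.3}
$$

Together with (A.2), this is (A.1) with $\beta=b_1/2$. □

LEMMA A.3. *Assume* A5 *and the conclusion of Lemma* A.2. *Given a real $a$ and $p>0$,* (2.3) *holds for all sufficiently large $R$.*

PROOF. Put $b=b_2+b_3$. By A5, $\xi\{\|\theta\|\le r\}=O(r^b)$ as $r\to\infty$, whence

$$
J:=\int_{\|\theta\|>1}\|\theta\|^{-b-1}d\xi\le\sum_{j\ge0}2^{-j(b+1)}\,\xi\{\|\theta\|\le2^{j+1}\}<\infty.
$$

Take any $R\ge1$ with $Ce^aR^{-\beta}\le1/2$, and an integer $N$ with $N\beta\ge p+b+1$. Let $I_n$ be the indicator of the event $(X_1,\dots,X_n)\in F_n$. Cancelling the factors $g(x_i)$ where they are positive gives $E[I_nZ_n(\theta)]\le P_\theta^n(F_n)$. By Tonelli's theorem and (A.1),

$$
\begin{aligned}
E\sum_{n\ge N}I_n\,e^{an}\int_{\|\theta\|>R}\|\theta\|^pZ_n\,d\xi
&\le\int_{\|\theta\|>R}\|\theta\|^p\sum_{n\ge N}\big(Ce^a\|\theta\|^{-\beta}\big)^n\,d\xi\\
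&\le2(Ce^a)^NJ<\infty.
\end{aligned}
$$

The series on the left thus converges a.s., and its terms tend to zero. Since a.s. $I_n=1$ for all large $n$, (2.3) follows. □

This completes the proof of Theorem 2.1.

### A.2. Proof of Theorem 3.1.

CASE (i). The proof of Theorem 2.1 used $M<\infty$ and A4 only to bound the sublevel sets of $K$ and to obtain Lemma A.2. We derive both facts from B.

Let $\|\theta\|\ge1$. Let $h=\|\theta\|^\gamma$ if $(X_1,\dots,X_m)\in A$, and $h=1$ otherwise. Then $E[hZ_m(\theta)]\le C_0+1$, and Jensen's inequality gives

$$
\tfrac12\gamma\log\|\theta\|-mK(\theta)\le E\log[hZ_m(\theta)]\le\log(C_0+1).
$$

So the sublevel sets of $K$ are bounded.

For $n<m$ let $F_n$ be empty. For $n\ge m$ form the first $r=\lfloor n/m\rfloor\ge n/(2m)$ consecutive blocks of $m$ observations, and let $F_n$ consist of the samples with at least $r/2$ blocks in $A$. By the strong law, a.s. the sample lies in $F_n$ for all large $n$. As in (A.3),

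$$
P_\theta^n(F_n)\le\big(\min\{1,4P_\theta^m(A)\}\big)^{r/2}\le\big(4C_0\|\theta\|^{-\gamma}\big)^{n/(4m)}.
$$

This is (A.1) with $\beta=\gamma/(4m)$.

CASE (ii). It suffices to verify B. We use a net, in the manner of Le Cam (1973), and a sum of square roots of likelihood ratios, as in Walker (2004). Below, $C$ denotes varying constants that do not depend on $j$, $\theta$ or $t$.

For $j\ge1$ let $\Theta_j=\{\theta\in\Theta:j\le\|\theta\|<j+1\}$. By A3 and Hölder's inequality, the integral of $\|p'_\theta\|$ over the common carrier is at most $C(1+\|\theta\|^{b_0})$. Integrating along segments, which lie in $\Theta$ by convexity, we get

$$
\int|p_\theta-p_t|\,d\mu\le Cj^{b_0}\|\theta-t\|,\qquad\theta,t\in\Theta_j. \tag{A.4}
$$

Let $D_j$ be a maximal subset of $\Theta_j$ whose points are more than $j^{-b_0-1}$ apart. A comparison of volumes shows that it has at most $Cj^{d(b_0+2)}$ points. Choose $m$ with $mb_1\ge d(b_0+2)+2$ and put

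$$
V=\sum_{j\ge1}\sum_{t\in D_j}Z_m(t)^{1/2}.
$$

For $t\in D_j$, A4 gives $E[Z_m(t)^{1/2}]=\varrho(t)^m\le c^mj^{-mb_1}$. Hence $EV\le C\sum_j j^{-2}<\infty$.

Let $A$ be the set of $(x_1,\dots,x_m)$ at which all $g(x_i)$ are positive and $V\le v$, where $v$ is so large that $G^m(A)>1/2$. For $t\in D_j$ we have $Z_m(t)\le vZ_m(t)^{1/2}$ on $A$, so

$$
P_t^m(A)=\int_AZ_m(t)\,dG^m\le v\varrho(t)^m\le C/j.
$$

Every $\theta\in\Theta_j$ is within $j^{-b_0-1}$ of some $t\in D_j$. Exchanging the $m$ factors of the product measure one at a time and using (A.4), we obtain

$$
P_\theta^m(A)\le P_t^m(A)+m\int|p_\theta-p_t|\,d\mu\le C/j\le2C/\|\theta\|.
$$

Thus B holds with $\gamma=1$. □

### A.3. Proof for Example 2 of Section 3.

For $\theta$ in a bounded set, $|\log p_\theta(x)|$ is at most a constant times $1+x^2$ in the normal case, and a constant times $1+\log(1+x^2)$ in the Cauchy case. This gives A2.

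Since $G$ has no atoms, we can fix $r$ so large that

$$
A=\{(x_1,x_2):|x_1|\le r,\ |x_2|\le r,\ |x_1-x_2|\ge1/r\}
$$

has $G^2(A)>1/2$. With varying constants $C$ that do not depend on $\theta$ or $x$, both models satisfy

$$
p_\theta(x)\le\frac{C\sigma}{\sigma^2+(x-\nu)^2}\le\frac{C}{\max\{\sigma,|x-\nu|\}}. \tag{A.5}
$$

The second bound shows that $P_\theta([-r,r])$ is at most $C/\sigma$, and at most $C/|\nu|$ if $|\nu|\ge2r$. For $|\nu|<2r$ the latter estimate is trivial once $C\ge2r$. Both estimates pass to $P_\theta^2(A)$.

On $A$, one of the two coordinates is at distance at least $1/(2r)$ from $\nu$. So the first bound in (A.5) gives

$$
P_\theta^2(A)\le2P_\theta\{x:|x-\nu|\ge1/(2r)\}\le C\sigma.
$$

Altogether, $P_\theta^2(A)\le C/\max\{|\nu|,\sigma,1/\sigma\}$. Since $|s|\le\max\{\sigma,1/\sigma\}$ in both parametrizations, B holds with $m=2$ and $\gamma=1$. □

## REFERENCES

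BARILETTO, N., FLORES, B. and WALKER, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

BERK, R. H. (1970). Consistency a posteriori. *Ann. Math. Statist.* **41** 894–906.

BUNKE, O. and MILHAUD, X. (1998). Asymptotic behavior of Bayes estimates under possibly incorrect models. *Ann. Statist.* **26** 617–644.

CHOI, T. and RAMAMOORTHI, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3** 170–186.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

JENNRICH, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40** 633–643.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

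KLEIJN, B. J. K. and VAN DER VAART, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

MILDNER, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

MILLER, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**(168) 1–53.

RAMAMOORTHI, R. V., SRIRAM, K. and MARTIN, R. (2015). On posterior concentration in misspecified models. *Bayesian Anal.* **10** 759–789.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WALKER, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

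WALKER, S. and HJORT, N. L. (2001). On Bayesian consistency. *J. Roy. Statist. Soc. Ser. B* **63** 811–821.
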